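# Which Actuators Preserve Tunable Input-to-State Safety?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tunable input-to-state safety (TISSf) makes the violation of a safety constraint as small as desired, provided that the input error is a bounded external signal. Unmodeled actuator dynamics break this premise, because their error grows with the correction that is meant to overcome it. For compact safe sets we give an exact criterion, with no separation of time scales. We associate with an actuator its *stall gain*, the largest command it admits while delivering almost nothing in the commanded direction. For nonlinear actuators with bounded response and monotone feedthrough, a finite stall gain makes the violation arbitrarily small for every plant, with a peak command that depends on neither the plant dynamics nor the tolerance. For strongly monotone feedthrough, the stall gain is also a lower bound on the worst-case peak. For stable linear actuators, it is finite exactly when the feedthrough is positive definite and an explicit switched system is stable. One fixed reciprocal tuning then gives exact safety for all bounded disturbances. Otherwise, apart from a marginal case, some plant defeats every monotone tuning. For two copies of an actuator, the criterion is strict passivity. Minimum-phase lags and small delays are accommodated by a lead filter when the compensated actuator meets the criterion.

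## I. Introduction

Control barrier functions (CBFs) certify that a set of states is forward invariant [1]. Input-to-state safety extends the certificate to disturbed inputs by enlarging the set [2], [3]. Alan, Taylor, He, Orosz and Ames [4] made the enlargement tunable. They add a term $L_gh^\top/\epsilon(h)$ to a nominal controller, and a steep function $\epsilon$ keeps both the enlargement and the interference with the nominal controller small. The method was later tested on a heavy truck [5].

In that application the disturbance stands for the powertrain and the brakes. It is therefore a response to the command, and the theorem of [4] does not cover it without a further bound. Steeper tuning may produce larger commands, larger actuator errors, and less safety. This leaves a basic question: for which actuators can safety still be tuned?

Several partial answers exist. Seiler, Jankovic and Hellstrom [6] give a sufficient condition based on a known integral quadratic constraint. Gain margins are established in [7], [8], and classical margins for the active mode of a filter on a linear plant in [9]. Other results use a fast inner loop [10], [11], a predictor for a known delay [12], or static input bounds [13]. Funnel-based methods tolerate unknown internal dynamics driven by the output when the input matrix is sign definite [14], [15]. We know of no necessary and sufficient condition on the actuator.

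In this paper we give one. A steep tuning acts on the actuator as a memoryless passive feedback whose direction is chosen by the plant, and plants can realize every such feedback. For nonlinear actuators with strongly monotone feedthrough, this determines the worst-case peak command on compact safe sets (Theorems 1 and 2). For stable linear actuators, it turns robust safety into a problem of absolute stability (Theorems 3–5). Theorem 6 treats lags and small delays.

Three ideas come from earlier work. Feedback of the form $-L_gV^\top$ is known to tolerate passive input dynamics [16]. Absolute stability is known to be equivalent to stability under arbitrary switching [17], [18]. Switched and positive-real descriptions of safety filters on linear plants appear in [19], [20], where they concern the stability of the plant.

## II. Background and Motivation

### A. Tunable Input-to-State Safety

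Consider the system

$$\dot x=f(x)+g(x)\,(y+d(t)),\tag{1}$$

with state $x\in\mathbb R^n$, delivered input $y\in\mathbb R^m$, and a bounded measurable disturbance $d$. The safe set is $\mathcal C=\{h\ge0\}$. For a nominal controller $k$, write

$$a=L_fh+L_gh\,k,\qquad b=L_gh^\top .$$

**Definition 1 (Design).** The tuple $(f,g,h,k)$ is a *design* if:

- $f,g,k,\nabla h$ are locally Lipschitz;
- $\mathcal C\neq\emptyset$, and $\{h\ge-\eta_0\}$ is compact for some $\eta_0>0$;
- on $\{h=0\}$ we have $a\ge0$, with $a>0$ wherever $b=0$.

It is a *$\kappa$-design* if $|k|\le\kappa$ on $\mathcal C$.

The last condition holds whenever $h$ is a CBF, with the strict inequality used in [4], and $k$ satisfies the CBF constraint. The vector $b$ may vanish or rotate. The dimension $n$ is arbitrary.

The controller of [4] is

$$u=k(x)+\varphi(h(x))\,b(x),\qquad \varphi=1/\epsilon .\tag{2}$$

We call any locally Lipschitz $\varphi:\mathbb R\to[0,\infty)$ a *gain*. The monotonicity condition of [4] says that $\varphi$ is nonincreasing. The exponential tuning proposed there is

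$$\varphi(r)=e^{-\lambda r}/\epsilon_0 .\tag{3}$$

Suppose that $y=u$, that $a\ge-\alpha h$ for a constant $\alpha>0$, and that $\|d\|_\infty\le\delta$. Then [4, Theorem 3] shows that $\{h+\epsilon(h)\delta^2/(4\alpha)\ge0\}$ is forward invariant.

### B. Unmodeled Actuator Dynamics

We replace $y=u$ by

$$\dot z=q(z,u),\qquad y=c(z,u),\qquad z(0)=0,\tag{4}$$

where $q$ and $c$ are locally Lipschitz. The controller does not measure $z$ or $y$. Section III uses two assumptions.

**(A1)** For each $R$ there is a bound on $|z(t)|$ valid for all $t\ge0$ and all measurable $u$ with $\|u\|_\infty\le R$.

**(A2)** For some $\nu\ge0$ and all $z,u,u'$,
$$(u-u')^\top\big(c(z,u)-c(z,u')\big)\ge\nu|u-u'|^2 .$$

The case $\nu=0$ includes saturation and dead zones.

**Example 1.** Let $T,\vartheta>0$ and consider

$$T\dot z=-z+u,\qquad y=\vartheta u+(1-\vartheta)z .\tag{5}$$

The map from $u$ to the error $y-u$ has peak-to-peak gain $2|1-\vartheta|$, however small $T$ is. One might try to include this error in $d$. Where the drift gives no help, however, the correction must be as large as the total disturbance. Once $2|1-\vartheta|\ge1$, the resulting estimate cannot be closed. We will see that (2) nevertheless works for every $\vartheta>0$, and can fail for every monotone tuning when $\vartheta=0$.

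## III. Main Result

When a steep correction is active, the state is held near the boundary. The actuator then delivers no more in the direction of the correction than is needed to balance the disturbance. The next definition records this fact without reference to a plant.

**Definition 2 (Stall gain).** A bounded measurable command $u$ on a finite interval $[0,T]$, with response $y$, is *$(\delta,\kappa)$-stalled* if for almost every $t$ there is $k\in\mathbb R^m$ with $|k|\le\kappa$ and

$$(u(t)-k)^\top(y(t)-k)\le\delta\,|u(t)-k| .\tag{6}$$

The *stall gain* $\Gamma(\delta,\kappa)\in[0,\infty]$ is the supremum of $\|u\|_\infty$ over all such commands and all $T$.

By Filippov's selection lemma, $k$ can be chosen measurably in $t$. The function $\Gamma$ is nondecreasing in both arguments. Taking $k=u(t)$ shows that $\Gamma(\delta,\kappa)\ge\kappa$. The ideal actuator has $\Gamma=\delta+\kappa$.

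**Theorem 1.** *Assume (A1) and (A2), and let $\Gamma^*=\Gamma(\delta+\sigma,\kappa+\sigma)$ be finite for some $\sigma>0$. For every $\kappa$-design and every sufficiently large $\epsilon_0$, there are $M$ and $\lambda_0$ with the following property. If $\lambda\ge\lambda_0$, $x(0)\in\mathcal C$ and $\|d\|_\infty\le\delta$, then the solution of (1)–(4) exists for all $t\ge0$ and satisfies*

$$h(x(t))\ge-M/\lambda,\qquad |u(t)|\le\Gamma^* .$$

The correction is at most $|b|/\epsilon_0$ on $\mathcal C$. Thus the violation and the interference inside $\mathcal C$ can both be made arbitrarily small without raising the bound on the command.

*Proof.* We first choose constants that do not depend on $\lambda$. Decrease $\eta_0$ so that $|k|\le\kappa+\sigma/2$ on $K=\{h\ge-\eta_0\}$, and take $\epsilon_0\ge2\max_K|b|/\sigma$. Then

$$h\ge0\ \Longrightarrow\ |u|\le\kappa+\sigma .\tag{7}$$

Put $R=\Gamma^*+1$. As long as $|u|\le R$ and $x\in K$, (A1) confines $z$ to a compact set $Z$. It also provides constants $L,W$ with $|(\dot x,\dot z)|\le L$ and $|y-k|+\delta\le W$.

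By Definition 1 and compactness, there are $a_0,\beta>0$ and $\eta_1\in(0,\eta_0]$ such that $\beta W\le a_0$ and, on $\{|h|\le\eta_1\}$,

$$|b|\le\beta\ \Longrightarrow\ a\ge2a_0,\qquad\text{and}\qquad a\ge-\sigma\beta/2 .\tag{8}$$

Define

$$\Psi(x,z,p)=a+b^\top\big(c(z,k+pb)-k\big)-\delta|b| .$$

By (A2), $\Psi$ is nondecreasing in $p$. Along solutions, $\dot h\ge\Psi(x,z,\varphi)$ almost everywhere. Set

$$P=\max\Big\{\frac1{\epsilon_0},\frac{R+\kappa+\sigma}{\beta}\Big\},\qquad M=\ln(\epsilon_0P),\qquad \theta=\frac12\min\Big\{a_0,\frac{\sigma\beta}2\Big\}.$$

By uniform continuity on $K\times Z\times[0,P]$, there is $\ell>0$ such that moving $(x,z)$ by at most $L\ell$ changes $\Psi$ by at most $\theta$. Take $\lambda_0>M/\min\{\eta_1,\theta\ell\}$.

Consider an interval $[0,T]$ on which $|u|\le R$ and $h\ge-\eta_1$. On it, (8) gives

$$h\le0,\ |b|\le\beta\ \Longrightarrow\ \Psi(x,z,\varphi)\ge a_0 .\tag{9}$$

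*Step 1: the gain is bounded.* If $\varphi>P$, then $h<0$ and $|b|=|u-k|/\varphi<\beta$. By (9), $h$ is then increasing and $\varphi$ is decreasing. Since $\varphi\le1/\epsilon_0$ initially, $\varphi\le P$ throughout. Equivalently, $h\ge-M/\lambda$.

*Step 2: $\Psi(x,z,\varphi)<2\theta$ whenever $h<0$.* Suppose this fails at $t_1$, and let $p$ be the value of $\varphi$ there. On the window $I=[\max\{0,t_1-\ell\},t_1]$ we have $\Psi(x(t),z(t),p)\ge\theta$.

Let $s$ be the least point of $I$ such that $h\le h(t_1)$ on $[s,t_1]$. By continuity, $h$ is increasing just before $t_1$, so $s<t_1$. On $[s,t_1]$ we have $\varphi\ge p$, and hence $\dot h\ge\theta$. Therefore

$$h(s)\le h(t_1)-\theta(t_1-s)<h(t_1).$$

By minimality, $s$ is the left end of $I$. It is not $0$, because $h(0)\ge0$. Hence $h(s)<-\theta\ell<-M/\lambda$, contradicting Step 1.

*Step 3: the command is stalled.* Where $h<0$, Step 2 and (9) give $|b|>\beta$. With (8), it follows that

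$$b^\top(y-k)=\Psi-a+\delta|b|\le\sigma\beta+\delta|b|\le(\delta+\sigma)|b| .$$

Multiplication by $\varphi$ gives (6) with parameters $(\delta+\sigma,\kappa+\sigma)$. Where $h\ge0$, (7) allows the choice $k=u(t)$ in (6). Thus $|u|\le\Gamma^*$ on $[0,T]$.

Both assumed bounds have been strictly improved, and both hold strictly at $t=0$. By continuation they hold for all time. ∎

**Remark 1.** Replace (3) by $\varphi(r-M/\lambda)$. Since (8) holds on both sides of the boundary, the same proof gives $h(x(t))\ge0$ whenever $h(x(0))\ge M/\lambda$.

We next show that the stall gain cannot be replaced by a smaller quantity, whatever gain is used.

**Theorem 2.** *Assume (A1), and (A2) with $\nu>0$. Let $0\le R<\Gamma(\delta,\kappa)$. For every sufficiently small $\eta>0$, there are a planar $\kappa$-design, a state $x(0)\in\mathcal C$, and a smooth disturbance with $\|d\|_\infty\le\delta$, with the following property. For every gain with $\varphi\le1$ on $[\eta,\infty)$, the solution reaches $h<-\eta$ or $|u|>R$.*

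*Proof.* Choose a stalled command $u^*$ on $[0,T]$ with

$$\Delta=\big\|(|u^*|-R)_+\big\|_{L^2}>0 .$$

Let $y^*$ be its response and $k^*$ a measurable choice in (6). Put $d^*=-\delta(u^*-k^*)/|u^*-k^*|$, with $d^*=0$ where $u^*=k^*$. Then

$$(u^*-k^*)^\top(y^*-k^*+d^*)\le0 .$$

Mollify $u^*,k^*,d^*$ to obtain $\tilde u,\tilde k,\tilde d$, which obey the same bounds. Let $(\tilde z,\tilde y)$ be the response to $\tilde u$, and define

$$\tilde b=\tilde u-\tilde k,\qquad w=\tilde b^\top(\tilde y-\tilde k+\tilde d).$$

As the mollification is refined, $\tilde y\to y^*$ in $L^2$. Given $\eta\in(0,1)$, we can therefore arrange that $\|\tilde u-u^*\|_{L^2}\le\eta$ and $\int_0^Tw_+\le\eta$. The function $\tilde a=(-w)_++\eta$ is positive and Lipschitz, and

$$e:=\tilde a+w\ge0,\qquad \int_0^Te\le(1+T)\eta .$$

*The design.* Let $x=(\xi,s)$ and $Q=[-1,\bar\xi]\times[0,T]$, with $\bar\xi$ chosen below. Take $h=\xi-J(\xi,s)$, where $J$ is smooth, convex, superlinear, and zero near $Q$. The superlevel sets of $h$ are compact, and zero is a regular value.

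Extend $\tilde a$ to a positive Lipschitz function on $\mathbb R$. Let $\chi$ be a cutoff with values in $[0,1]$, equal to one on $Q$ and supported where $J=0$. Define

$$g=\begin{pmatrix}\tilde b(s)^\top\\0\end{pmatrix},\qquad k=\tilde k(s),\qquad f=\chi\begin{pmatrix}\tilde a(s)\\1\end{pmatrix}+(1-\chi)\nabla h-gk .$$

Then $a=\chi\tilde a+(1-\chi)|\nabla h|^2>0$ on $\{h=0\}$, so this is a $\kappa$-design. Take $x(0)=(\eta,0)$ and $d=\tilde d$.

*The estimate.* Suppose that $h\ge-\eta$ and $|u|\le R$ on $[0,T]$. By (A1), $\dot\xi$ is bounded on $Q$ independently of $\bar\xi$ and $\varphi$. For large $\bar\xi$, the solution therefore stays in $Q$. There $s=t$ and

$$\dot\xi=e+\tilde b^\top(y-\tilde y),\qquad u-\tilde u=(\varphi(\xi)-1)\tilde b .$$

Let $F(\xi)=\int_\eta^\xi(\varphi(r)-1)\,dr$. The hypothesis on $\varphi$ gives $F\le2\eta$ for $\xi\ge-\eta$. By (A2),

$$\dot F=(\varphi-1)e+(u-\tilde u)^\top(y-\tilde y)\ge-e+\nu|u-\tilde u|^2-L|u-\tilde u|\,|z-\tilde z| ,$$

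where $L$ is a Lipschitz constant of $c$ on the relevant compact set. Hence

$$\frac\nu2\int_0^t|u-\tilde u|^2\le(3+T)\eta+\frac{L^2}{2\nu}\int_0^t|z-\tilde z|^2 .$$

The actuator equation gives $|z(t)-\tilde z(t)|^2\le L'\int_0^t|u-\tilde u|^2$. Grönwall's inequality now yields $\|u-\tilde u\|_{L^2}^2\le N\eta$, with $N$ independent of $\eta$ and $\varphi$. For small $\eta$ we obtain $\|u-u^*\|_{L^2}<\Delta$. This is incompatible with $|u|\le R$. ∎

To combine the two theorems, call a finite $R$ a *budget* for $(\delta,\kappa)$ if the following holds. For every $\kappa$-design and every $\eta>0$, some gain with $\varphi\le1$ on $[\eta,\infty)$ ensures $h\ge-\eta$ and $|u|\le R$, for all $x(0)\in\mathcal C$ and $\|d\|_\infty\le\delta$.

**Corollary 1.** *Assume (A1), and (A2) with $\nu>0$. Then*

$$\Gamma(\delta,\kappa)\le\inf\{\text{budgets for }(\delta,\kappa)\}\le\lim_{\sigma\downarrow0}\Gamma(\delta+\sigma,\kappa+\sigma).$$

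*In particular, budgets exist for all $(\delta,\kappa)$ if and only if $\Gamma$ is finite everywhere.*

**Example 2.** For the scalar actuator (5), a command is $(1,0)$-stalled when

$$\vartheta|u|\le1-(1-\vartheta)z\operatorname{sgn}u\quad\text{wherever }u\ne0 .$$

This keeps $|z|\le1$, so $|u|\le\max\{1,2/\vartheta-1\}$. To approach the bound, drive $z$ toward $1$ with the largest stalled command and, if $\vartheta<1$, then reverse the sign. Hence

$$\Gamma(1,0)=\max\{1,\,2/\vartheta-1\}.$$

The value is finite for every $\vartheta>0$ and does not depend on the time constant.

## IV. Linear Actuators

We now consider

$$\dot z=Az+Bu,\qquad y=Cz+Du,\qquad A\ \text{Hurwitz},\tag{10}$$

with arbitrary $D$. Let $G$ be the transfer matrix, $\|G\|$ its induced $L^\infty$ gain, and $\Gamma_0=\Gamma(1,0)$. Linearity gives $\Gamma(\delta,0)=\delta\Gamma_0$ for $\delta>0$.

If $D+D^\top\succ0$, let $\nu$ be the least eigenvalue of $(D+D^\top)/2$ and define

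$$A_0=A,\qquad A_e=A-\frac{Bee^\top C}{e^\top De}\quad(|e|=1).\tag{11}$$

The matrix $A_e$ describes the actuator when its command is parallel to $e$ and its output is orthogonal to $e$. For $m=1$ there are just two modes, the pole dynamics and the zero dynamics.

Let $\rho$ be the infimum of the numbers $r$ for which the transition matrices of (11) are $O(e^{rt})$, uniformly over piecewise constant switching. We use two standard facts. First, measurable convex combinations of the modes obey the same bounds, by the Filippov–Ważewski relaxation theorem. Second, if the joint spectral radius of a bounded set of matrices exceeds one, then some finite product from the set has spectral radius greater than one [21].

### A. The Criterion

**Theorem 3.** *For the actuator (10), $\Gamma_0<\infty$ if and only if $D+D^\top\succ0$ and $\rho<0$. In that case:*

1. *$\Gamma(\delta,\kappa)\le\kappa+\Gamma_0(\delta+\kappa\|G-I\|)$.*
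2. *$\Gamma_0$ is finite for every stable $G'$ with $\|G'-G\|<1/\Gamma_0$.*
3. *There are $N,\sigma>0$ such that every solution of (10), from any $z(0)$, with $u^\top y\le0$ almost everywhere satisfies $|z(t)|\le Ne^{-\sigma t}|z(0)|$.*

*Proof.* Suppose that $\Gamma_0<\infty$. For a stalled command put $v=u-k$. Then

$$v^\top Gv\le(\delta+\kappa\|G-I\|)\,|v|,$$

which gives (1). If $u^\top G'u\le|u|$, then $\|u\|_\infty\le\Gamma_0(1+\|G'-G\|\,\|u\|_\infty)$, which gives (2).

If $e^\top De\le0$ for a unit vector $e$, the command $u=Re$ is $(1,0)$-stalled on a short enough interval, for any $R>0$. Hence $D+D^\top\succ0$.

For (3), note that $|u|\le|Cz|/\nu$, so $u$ is locally bounded. Put $\hat u=e^{\sigma t}u$ and $G_\sigma(s)=G(s-\sigma)$. Then

$$\hat u^\top\big(G_\sigma\hat u+Ce^{(A+\sigma I)t}z(0)\big)\le0 .$$

Choose $\sigma>0$ so that $A+\sigma I$ is Hurwitz and $\Gamma_0\|G_\sigma-G\|\le1/2$. On every finite interval,

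$$\|\hat u\|_\infty\le\tfrac12\|\hat u\|_\infty+N'|z(0)| .$$

Thus $\hat u$, and with it $e^{\sigma t}z$, is bounded by a fixed multiple of $|z(0)|$. This proves (3). Every mode of (11) has $u^\top y=0$, so $\rho<0$.

Conversely, suppose that $D+D^\top\succ0$ and $\rho<0$. Let $u$ be $(1,0)$-stalled. Where $u\neq0$, put $e=u/|u|$ and $p=-e^\top Cz/(e^\top De)$. Then $|u|\le p+1/\nu$. Hence $u=\theta pe+r$ with measurable $\theta\in[0,1]$ and $|r|\le1/\nu$. Taking $\theta=0$ and $r=0$ where $u=0$, we obtain

$$\dot z=\big((1-\theta)A_0+\theta A_e\big)z+Br .$$

Since $\rho<0$, the state is bounded independently of $u$ and $T$. So is $|u|\le(1+|Cz|)/\nu$. ∎

For these actuators the two bounds in Corollary 1 coincide whenever $\delta>0$. For $\kappa>0$ this follows from the homogeneity and monotonicity of $\Gamma$, and for $\kappa=0$ from part (1).

Linear actuators also admit a controller that needs no bound on the disturbance. For any $\eta>0$, let

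$$\varphi(r)=\max\{0,\ 1/r-1/\eta\},\qquad r>0 .\tag{12}$$

The resulting controller equals $k$ on $\{h\ge\eta\}$ and contains no information about the actuator.

**Theorem 4.** *Suppose that (10) has $\Gamma_0<\infty$. For every design, every bounded $d$, and every initial state with $h(x(0))>0$, the solution under (2) and (12) exists for all $t\ge0$. Moreover, $\inf_th(x(t))>0$ and $u$ is bounded.*

*Proof.* Work on the maximal interval of existence in $\{h>0\}$. Put $v=\varphi b$, and let $z$ now denote the part of the actuator state driven by $v$. Then

$$\dot h=a+b^\top(Cz+Dv+w),\qquad w=(G-I)k+d ,$$

and $w$ is bounded because $x\in\mathcal C$. Below, $N$ denotes constants that do not depend on time.

By Definition 1 there are $a_0>0$ and $\eta_1\in(0,\eta)$ such that $a+|b|\ge a_0$ on $\{0\le h\le\eta_1\}$. On that set, completing the square gives

$$\dot h\ge a_0-\frac{(1+|w|+|Cz|)^2}{4\nu\varphi}.$$

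With $S(t)=\max_{[0,t]}|z|$, it follows that

$$\varphi(h(x(t)))\le N(1+S(t)^2).\tag{13}$$

Let $V=\int_h^\infty\varphi$, so that $0\le V\le\ln(1+\eta\varphi)$. We have $\dot V=-\varphi\dot h$ and $-\varphi a\le|v|+N$. Therefore

$$v^\top(Cz+Dv)\le-\dot V+N(1+|v|).\tag{14}$$

Suppose that $S$ is unbounded. Choose times $t_i$ with $|z(t_i)|=S(t_i)=S_i\to\infty$. Extend $z$ and $v$ by zero to negative times, and set

$$z_i(t)=z(t_i+t)/S_i,\qquad v_i(t)=v(t_i+t)/S_i\qquad(t\le0).$$

By (13), $V/S_i^2\to0$ uniformly up to time $t_i$. Hence (14) gives, for $s<t\le0$,

$$\int_s^tv_i^\top(Cz_i+Dv_i)\le o(1)\Big(1+\int_s^t(1+|v_i|)\Big).$$

Since $|z_i|\le1$ and $\nu>0$, the $v_i$ are bounded in $L^2_{\rm loc}$. Along a subsequence, $v_i\rightharpoonup v_\infty$ weakly and $z_i\to z_\infty$ locally uniformly. The limit solves (10).

The functional $\int v^\top Dv$ is weakly lower semicontinuous, so $v_\infty^\top(Cz_\infty+Dv_\infty)\le0$ almost everywhere. Also $|z_\infty|\le1$ on $(-\infty,0]$ and $|z_\infty(0)|=1$. This contradicts Theorem 3(3), applied from a sufficiently early time.

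Thus $S$ is bounded, and (13) bounds $\varphi$. All the conclusions follow. ∎

### B. Loss of Safety

Theorem 2 shows that an infinite stall gain rules out a uniform budget. For linear actuators more is true: safety itself is lost, even if arbitrarily large commands are allowed.

**Theorem 5.** *Suppose that $D+D^\top\not\succ0$, or that $D+D^\top\succ0$ and $\rho>0$. Then there is a design with the following properties.*

1. *For each $\eta>0$ there is $\delta$ such that, for every nonincreasing gain, some solution with $h(x(0))>0$ and $\|d\|_\infty\le\delta$ reaches $h<-\eta$. The disturbance can be taken to decay exponentially.*
2. *Under (12), some solution with $h(x(0))>0$ and bounded $d$ has $\inf_t h=0$.*

*Proof.* The disturbance $d=Ce^{At}z_0$ has the same effect as the initial actuator state $z_0$. We may therefore take $d=0$ and choose $z(0)=z_0$.

*Case 1: $e^\top De\le0$ for a unit vector $e$.* Choose $p>0$ with $p+\operatorname{tr}A>0$, and take

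$$\dot x=px+e^\top y,\qquad h=1-x^2,\qquad k=-2px\,e .$$

This is a design, since $a=2px^2$. The command is $u=-\psi(x)e$, where $\psi(x)=2px+2x\varphi(1-x^2)$ is nondecreasing. Almost everywhere, the closed-loop vector field in $(x,z)$ has divergence

$$p+\operatorname{tr}A-(e^\top De)\psi'(x)\ge p+\operatorname{tr}A>0 .$$

By Liouville's formula, every bounded forward invariant set has measure zero. If $x$ is bounded along a solution, so are $u$ and $z$. Hence $x$ is unbounded for almost every initial state with $|x(0)|<1$ and $|z_0|<1$. This proves (1).

*Case 2: $D+D^\top\succ0$ and $\rho>0$.* Apply [21] to the time-one transition matrices of (11). We obtain a switching signal on an interval $[0,T]$, with modes $e_j$ on subintervals $I_j$, whose transition matrix $\Phi(t)$ has $\Phi(T)$ of spectral radius greater than one.

Choose a smooth $T$-periodic function $\tilde b$ that is a positive multiple of $e_j$ in the interior of each $I_j$ and vanishes at the endpoints. Here $e_j=0$ is allowed. With state $(\xi,\omega)\in\mathbb R\times\mathbb C$, take

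$$\dot\omega=\Big(\frac{2\pi i}T+1-|\omega|^2\Big)\omega,\qquad \dot\xi=-\xi+\hat b(\omega)^\top y,\qquad h=2-\xi^2-|\omega|^2,\qquad k=0,$$

where $\hat b$ is smooth and $\hat b(e^{2\pi it/T})=\tilde b(t)$. On $\{h=0\}$ we have $a=2(|\omega|^2-1)^2+2>0$, so this is a design.

Start at $\xi=0$ and $\omega=1$. Then $h=1-\xi^2$ and $u=-\psi(\xi)\tilde b(t)$, where $\psi(\xi)=2\xi\varphi(1-\xi^2)$ is nondecreasing. The function $V=\int_0^\xi\psi$ satisfies $0\le V\le\xi\psi(\xi)$. Hence, for every nonincreasing gain,

$$\dot V=-\xi\psi-u^\top(Cz+Du)\le-V-\frac\nu2|u|^2+\frac{|Cz|^2}{2\nu}.\tag{15}$$

Choose $\mu>1$ below the spectral radius of $\Phi(T)$ and different from the moduli of its eigenvalues. Split the actuator state space as $E_+\oplus E_-$, according to whether the modulus is above or below $\mu$. Use adapted norms on the two summands, and let $|z|_*$ be their maximum. Let $\mathcal K=\{|z_-|_*\le|z_+|_*\}$. For some $\sigma\in(0,1]$,

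$$z\in\mathcal K,\ \ |z'-\Phi(T)z|_*\le\sigma|z|_*\ \Longrightarrow\ z'\in\mathcal K,\ \ |z'|_*\ge\mu|z|_* .\tag{16}$$

*Claim.* For each $L$ and $\eta$ there is $R$, independent of the gain, with the following property. If $h\ge-\eta$ on $[0,T]$, $|z(0)|_*\ge R$ and $V(0)\le L|z(0)|_*^2$, then

$$|z(t)-\Phi(t)z(0)|_*\le\sigma|z(0)|_*\qquad(0\le t\le T).\tag{17}$$

Suppose not. Take counterexamples with $|z_i(0)|_*\to\infty$, and divide $z_i$ and $u_i$ by $|z_i(0)|_*$. By (15) and (10),

$$\frac d{dt}\big(V+|z|^2\big)\le N|z|^2-\frac\nu4|u|^2 .$$

Thus the normalized states are uniformly bounded, and the normalized commands are bounded in $L^2$. Pass to a subsequence along which the former converge uniformly and the latter weakly. The limit command is parallel to $e_j$ on $I_j$, and is zero there if $e_j=0$.

Since $\xi_i$ is bounded, $(\dot\xi_i+\xi_i)/|z_i(0)|_*\to0$ in distributions. The limit therefore satisfies $e_j^\top(Cz+Du)=0$ on $I_j$. This means that $\dot z=A_{e_j}z$, and so $z(t)=\Phi(t)z(0)$. The contradiction proves the claim.

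When (17) holds, (15) gives

$$V(T)\le e^{-T}V(0)+N_1|z(0)|_*^2 ,$$

with $N_1$ independent of $L$. Fix $L=N_1/(1-e^{-T})$, and choose $z_0\in E_+$ with $|z_0|_*=R$.

Suppose that $h\ge-\eta$ for all time. Initially $V=0$. By (16) and the last inequality, the conditions $z\in\mathcal K$, $|z|_*\ge R$ and $V\le L|z|_*^2$ pass from each period to the next. Hence $|z(jT)|_*\ge\mu^jR$. But $\xi$ is bounded, so $u$ and $z$ are bounded. This contradiction proves (1).

For (2), apply the argument to the countably many gains $\varphi(\max\{r,1/j\})$, with $\varphi$ from (12). In both cases, one initial state and one disturbance defeat all of them. A solution under (12) with $\inf h>0$ would be a safe solution for one of these gains. ∎

**Corollary 2.** *For the actuator (10), the following are equivalent.*

1. *$D+D^\top\succ0$ and $\rho<0$.*
2. *For every actuator in some neighborhood of $(A,B,C,D)$, every design, and all $\delta,\eta>0$, some nonincreasing gain ensures $h\ge-\eta$ whenever $x(0)\in\mathcal C$ and $\|d\|_\infty\le\delta$.*
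3. *For every actuator in some neighborhood of $(A,B,C,D)$, the conclusion of Theorem 4 holds.*

*Proof.* Theorems 1, 3 and 4 show that (1) implies (2) and (3). If (1) fails, Theorem 5 applies to $(A+\sigma I,B,C,D)$ for all small $\sigma>0$, since this shift increases $\rho$ by $\sigma$. ∎

**Remark 2.** Let $m\ge2$, $D+D^\top\succ0$ and $\rho>0$. Then no filter with bounded corrections parallel to $L_gh^\top$ can repair the failure, even one that is dynamic or knows the future.

Indeed, $A_0z=A_ez$ for a unit vector $e\perp Cz$, so the mode $A_0$ can be omitted without changing $\rho$. The sphere is connected. We may therefore take $\tilde b$ in Case 2 to be smooth and of unit length, with $\Phi(T)$ still unstable. For any command parallel to $\tilde b$, the variable

$$\zeta=z-\frac{B\tilde b}{\tilde b^\top D\tilde b}\,\xi$$

satisfies $\dot\zeta=A_{\tilde b(t)}\zeta+E(t)\xi$, with $E$ periodic. If $h\ge-\eta$, the forcing is bounded. A large $z_0\in E_+$ then makes $\zeta$ unbounded, which is impossible with a bounded command.

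### C. Passivity

Call (10) *strictly passive* if $G(i\omega)+G(i\omega)^*\succ0$ for all $\omega\in[0,\infty]$.

**Corollary 3.** *A strictly passive actuator has $\Gamma_0<\infty$. The doubled actuator $\operatorname{diag}(G,G)$ has $\Gamma_0<\infty$ if and only if $G$ is strictly passive. If $G(i\omega)+G(i\omega)^*$ has a negative eigenvalue for some $\omega$, then Theorem 5 applies to $\operatorname{diag}(G,G)$.*

*Proof.* For a strictly passive actuator, the Kalman–Yakubovich–Popov lemma gives $P\succ0$ and $\gamma>0$ with

$$\frac d{dt}z^\top Pz\le u^\top y-\gamma(|z|^2+|u|^2).$$

Along a $(1,0)$-stalled command this bounds $z$, and hence $u$. Strict passivity is preserved by doubling.

Conversely, Theorem 3 already requires $D+D^\top\succ0$. Suppose that $\operatorname{Re}\,p^*G(i\omega)p\le0$ for a finite $\omega$ and some $p\ne0$. Drive the two copies with the real and imaginary parts of $pe^{i\omega t}$. The periodic response satisfies $u^\top y=\operatorname{Re}\,p^*G(i\omega)p\le0$ and does not decay. By Theorem 3(3), $\Gamma_0=\infty$.

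A negative eigenvalue persists when $A$ is replaced by $A-\sigma I$ for small $\sigma>0$. Thus either $D+D^\top\not\succ0$, or the doubled actuator has $\rho\ge\sigma>0$. ∎

For two or more identical scalar channels, the criterion therefore says that the phase stays strictly between $-90^\circ$ and $90^\circ$. For a single channel, it lies strictly between passivity and the minimum-phase property, as the next example shows.

**Example 3.** For $0<\zeta<2$, consider the stable, minimum-phase actuator

$$G(s)=\frac{s^2+\zeta s+4}{4(s^2+\zeta s+1)} .$$

The sign of $\operatorname{Re}G(i\omega)$ is that of $\omega^4+(\zeta^2-5)\omega^2+4$. Thus $G$ is strictly passive exactly when $\zeta>1$.

The modes (11) are $\ddot w+\zeta\dot w+\varrho w=0$ with $\varrho\in\{1,4\}$. Both rotate in the same direction. As in the classical planar analysis [18], growth per unit angle is greatest with $\varrho=1$ when $w\dot w>0$ and $\varrho=4$ otherwise. One half-turn then multiplies the amplitude by

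$$\Lambda(\zeta)=2\exp\left[-\frac\zeta2\left(\frac{\arccos(\zeta/2)}{\sqrt{1-\zeta^2/4}}+\frac{\arccos(-\zeta/4)}{\sqrt{4-\zeta^2/4}}\right)\right].$$

We have $\Lambda(0.8)\approx0.84$ and $\Lambda(0.5)\approx1.15$. At $\zeta=0.8$, the actuator preserves safety for every single-input design, although two copies of it do not. At $\zeta=0.5$, a single-input design already defeats every monotone tuning.

## V. Tunable Safety with Lag and Delay

A drivetrain is usually modeled by a lag and a delay. A lag has $D=0$, so by Theorem 5 the static controller (2) carries no general guarantee. The criterion shows how to restore one.

Let $G$ be a stable, proper rational matrix, and let $K(s)$ be a polynomial matrix of degree $r$. Consider

$$y=e^{-\tau s}G(s)\,u,\qquad u=k+\frac{K(s)}{(\mu s+1)^r}\,v,\qquad v=\varphi(h)\,b ,\tag{18}$$

with $\varphi$ given by (3) and all linear blocks initially at rest.

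**Theorem 6.** *Suppose that $G_0=GK$ is proper and has $\Gamma_0<\infty$. For every design and all $\delta,\eta>0$, there are $\epsilon_0$, $\lambda$ and $\mu_0>0$ with the following property. If $0<\mu\le\mu_0$, $0\le\tau\le\mu_0$, $x(0)\in\mathcal C$ and $\|d\|_\infty\le\delta$, then $h(x(t))\ge-\eta$ for all $t\ge0$. The delivered input $y$ has a bound independent of $\eta$.*

*Proof.* Let $F=e^{-\tau s}(\mu s+1)^{-r}$. Then $y+d=G_0(k+v)+d'$, where

$$d'=d+(e^{-\tau s}G-G_0)k+G_0(F-1)v .$$

Let $\kappa=\max_{\mathcal C}|k|$. Apply Theorem 1 to $G_0$, with $\sigma=1$ and the disturbance bound

$$\delta'=\delta+(\|G\|+\|G_0\|)(\kappa+1)+2\|G_0\| .$$

Choose $\eta_0$ and $\epsilon_0$ as in its proof. Then $|k|\le\kappa+1$ on $\{h\ge-\eta_0\}$, and $|v|\le1$ on $\mathcal C$. Fix $\lambda\ge\lambda_0$ with $M/\lambda<\min\{\eta,\eta_0\}$.

The operator $F$ is convolution with a probability measure of mean $\tau+r\mu$. While $h\ge-\eta_0$, the signals $v$, $y$ and $\dot x$ are therefore bounded independently of $\mu$ and $\tau$. Thus $v$ is Lipschitz in time, with a constant $L$ independent of $\mu$ and $\tau$, and

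$$|(F-1)v|\le|v(0)|+L(\tau+r\mu)\le2$$

when $\mu_0$ is small. Hence $|d'|\le\delta'$ as long as $h\ge-\eta_0$. Theorem 1 then gives $h\ge-M/\lambda$, so the level $-\eta_0$ is never reached. Finally, $|y|\le\|G_0\|\,\Gamma(\delta'+1,\kappa+1)+\delta+\delta'$. ∎

**Example 4.** For the lag $G=1/(Ts+1)$, take $K=s+1$. Then $G_0$ is the actuator (5) with $\vartheta=1/T$, and $\Gamma_0=\max\{1,2T-1\}$. The same $K$ works for every $T>0$, so the lag need be neither known exactly nor fast. All constants in the two proofs are uniform when $T$ ranges over a compact subset of $(0,\infty)$, so one controller serves the whole range. The admissible delay may shrink as $\eta$ decreases, and the command $u$ may grow as $\mu$ decreases.

## VI. Conclusion

For compact safe sets, the effect of an unmodeled actuator on tunable input-to-state safety is governed by its stall gain. For actuators with bounded response and strongly monotone feedthrough, this gain determines the worst-case peak command, up to its possible discontinuities. For stable linear actuators, its finiteness is an absolute stability condition. That condition is necessary and sufficient for the safety guarantee to hold on all designs and to persist under small changes of the actuator.

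Two questions remain open. When $\rho=0$, no uniform command budget exists, but we have not decided whether a single design always defeats every monotone tuning. We also have not treated unbounded safe sets, such as the headway constraint of [4].
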